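# The optimal number of state solves in boundary element methods for distributed Helmholtz control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed optimal control problem for the Helmholtz equation on a bounded plane domain, with wave number $k\ge0$ and control weight $\gamma>0$. We study all methods that linearly combine the data and successive solutions of the state equation. The boundary values of these solutions are arbitrary, and the work of choosing them is not counted. For a fixed relative accuracy $\varepsilon\le10^{-3}$, the worst-case number of solves that is necessary and sufficient has order $1+\min\{\gamma^{-1/8},k^{-1/2}\gamma^{-1/4}\}$, uniformly in $k$ and $\gamma$. For fixed $k$, and domains whose width is twice their inradius, we find the exact constant as $\gamma\to0$ and then $\varepsilon\to0$. On the unit square with fixed nonresonant $k$, the order rises to $(\gamma|\ln\gamma|)^{-1/6}$ if all boundary values must vanish, and to $(\gamma|\ln\gamma|)^{-1/4}$ for the conjugate gradient method.

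*Keywords:* Optimal control; Helmholtz equation; Conjugate gradient method; Boundary element method; Lower bound; Error estimate

## 1. Introduction

A boundary element method for a distributed control problem cannot work on the boundary alone. Each solution of the state or costate equation requires a volume potential, to which a layer potential is added. It is therefore natural to ask how many such solves are unavoidable, and whether a better use of the layer potentials can reduce their number.

We study this question for the problem

$$\min J(u,y)=\tfrac12\|y-y_z\|^2+\tfrac\gamma2\|u\|^2,\tag{1.1}$$
$$Ly:=\Delta y+k^2y=f+u\quad\text{in }\Omega,\tag{1.2}$$
$$y=0\quad\text{on }\partial\Omega.\tag{1.3}$$

Here $\Omega\subset\mathbb R^2$ is a bounded domain with inradius $a$ and diameter $d$, the data $f,y_z\in L^2(\Omega)$ are real, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.

The closest earlier work is the following. In the article by Li and Liu (see [13]), this problem is solved by the conjugate gradient method (CGM), with two multiple reciprocity boundary element solves per iteration. The condition number estimate used there gives $O(\gamma^{-1/2})$ iterations for fixed nonresonant $k$. Better upper bounds for the CGM follow from the distribution of eigenvalues (see [1,7]). Nemirovsky's lower bounds (see [14]) concern an unknown operator accessed through its action on vectors, so they do not cover methods that exploit boundary values. Solvers robust in $\gamma$ exist, but use other operations, such as preconditioners depending on $\gamma$ (see [12,16]).

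In our work, the admissible methods may use any boundary values in any solve. Let $E_m$ be the least worst-case relative error attainable with $m$ solves, as defined in Section 2, and put

$$\mu=\gamma^{-1/2},\qquad \kappa=\sqrt{k^2+i\mu},\qquad \beta=\operatorname{Im}\kappa>0.$$

Our main result is that, for all $k\ge0$, $\gamma>0$ and $m\ge4$,

$$\frac1{800}\Big(1+\frac{68m}{a\beta}\Big)^{-2m}\le E_m\le3\Big(1+\frac m{8d\beta}\Big)^{-m/4}.\tag{1.4}$$

Thus a fixed small error requires a number of solves of order $1+\sqrt\beta$. On the unit square, which is the test domain of [13], we obtain the following exact orders for fixed nonresonant $k$ and $\gamma\to0$.

| Method | Worst-case number of solves |
|---|---|
| CGM with exact solves | $(\gamma\ln(1/\gamma))^{-1/4}$ |
| Best method with zero boundary values | $(\gamma\ln(1/\gamma))^{-1/6}$ |
| Best method with arbitrary boundary values | $\gamma^{-1/8}$ |

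So the count in [13] can be reduced to roughly its square root, and no further within this class. To our knowledge, neither (1.4) nor this separation was known.

The upper bound rests on a higher-order inequality whose constant is independent of $k$ (Lemma 4.1). For $k=0$, its order in $m$ is known from the polyharmonic eigenvalue estimates of Buoso and Freitas [4, Theorem A], and a related Jackson theorem is due to Kounchev [10]. The square root in $\sqrt\beta$ is akin to the one in polynomial approximation of the exponential function (see [8]).

Section 2 defines the class of methods. Section 3 treats the CGM and zero boundary values. Sections 4 and 5 prove the two halves of (1.4), and Section 6 determines the sharp constant.

## 2. Optimality system and admissible methods

The optimality system (see [13, Theorem 2.1]) is $Ly=f+u$, $\gamma Lu=y_z-y$, with $y,u\in H_0^1(\Omega)$. We use the familiar complex unknown $w=y+i\gamma^{1/2}u$ (cf. [2]). The system becomes

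$$(L+i\mu)w^*=g:=f+i\mu y_z,\qquad w^*\in H_0^1(\Omega).\tag{2.1}$$

The Dirichlet realization of $L$ is self-adjoint, so (2.1) is uniquely solvable for every $k$. For any pair satisfying (1.2)–(1.3), expanding $J$ gives $J(u,y)-J(u^*,y^*)=\frac12\|w-w^*\|^2$. We therefore measure errors by $\|w-w^*\|$. All spaces below are complex.

A *state solve* takes $v\in L^2(\Omega)$ and returns any $z\in L^2(\Omega)$ with $Lz=v$ in $\Omega$. The functions reachable in $m$ rounds of solves form the space $\mathcal K_m$, where

$$\mathcal K_0=\operatorname{span}\{f,y_z\},\qquad \mathcal K_{m+1}=\mathcal K_m+\{z\in L^2(\Omega):Lz\in\mathcal K_m\}.$$

We set

$$E_m=\sup_{g\ne0}\frac{\operatorname{dist}(w^*,\mathcal K_m)}{\|w^*\|},\qquad m(\varepsilon)=\min\{m:E_m\le\varepsilon\}.$$

The coefficients and boundary values may thus depend on the data in any way. Clearly $E_{m+1}\le E_m\le1$. Solves with other operators and multiplication by cutoff functions are not admitted.

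Let $\Phi$ be a real radial fundamental solution, $-L\Phi=\delta$, such as the sum of the multiple reciprocity series in [13]. The volume potential $Nv=(\Phi*v)|_\Omega$ is bounded and self-adjoint on $L^2(\Omega)$. With $\mathcal H=\{h\in L^2(\Omega):Lh=0\}$, induction gives

$$\mathcal K_m=\operatorname{span}\{N^jf,N^jy_z:0\le j\le m\}+\mathcal P_m,\qquad \mathcal P_m=\sum_{j=0}^{m-1}N^j\mathcal H.\tag{2.2}$$

By Horner's rule, each element of $\mathcal K_m$ needs only one complex solve, that is, two real solves, per round.

A single-layer potential belongs to $\mathcal H$ whatever its density. Suppose that the kernel series is summed and the domain integrals are exact. Then $j$ iterations of either algorithm of [13], started at zero, give a control in $\mathcal K_{2j}$ and a state in $\mathcal K_{2j+1}$, for every boundary mesh.

Put $X_m=\mathcal P_m^\perp$. Fourier transforms are taken after extension by zero.

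**Lemma 2.1.** *If $m\ge1$ and $\psi\in X_m$, then $N\psi\in X_{m-1}\cap H_0^1(\Omega)$, and*

$$\hat\psi(\xi)=(\xi\cdot\xi-k^2)^j\,\widehat{N^j\psi}(\xi),\qquad \xi\in\mathbb C^2,\quad 1\le j\le m.$$

**Proof.** Since $N\mathcal P_{m-1}\subset\mathcal P_m$ and $N$ is self-adjoint, $N\psi\in X_{m-1}$. Since $\mathcal H=(LC_0^\infty(\Omega))^\perp$, there are $\phi_n\in C_0^\infty(\Omega)$ with $-L\phi_n\to\psi$. Then $\phi_n=-NL\phi_n\to N\psi$ in $L^2$. As $\Delta\phi_n$ also converges, $\phi_n$ converges in $H_0^1$. Passing to the limit in the Fourier transforms gives the case $j=1$, and induction gives the rest. □

We shall repeatedly use the following estimate for the Chebyshev polynomials:

$$\max\{1,|T_{2n}(x)|\}\ge\tfrac13(1+|\operatorname{Im}x|)^{2n},\qquad x\in\mathbb C.\tag{2.3}$$

Indeed, write $x=\cos\varphi$ and $b=|\operatorname{Im}\varphi|$. Then $1+|\operatorname{Im}x|\le e^b$ and $e^{2nb}\le1+2\sinh 2nb\le1+2|T_{2n}(x)|$. Recall also that $T_{2n}(\sqrt t)$ is a polynomial of degree $n$ in $t$.

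## 3. Conjugate gradient algorithm

In this section $\Omega=(0,1)^2$, and $k^2$ is fixed and is not a Dirichlet eigenvalue. Let $S$ be the Dirichlet inverse of $-L$, and let $\Sigma$ be the set of distinct eigenvalues of $-L$.

Algorithm 1 of [13] is the CGM for the operator $\gamma+S^2$, with energy norm $(\gamma\|u\|^2+\|Su\|^2)^{1/2}$. Let $m_{CG}(\varepsilon)$ be the least number of iterations, started at zero, that reduces the energy error by the factor $\varepsilon$ for all data. Define $m_0(\varepsilon)$ like $m(\varepsilon)$, with $\mathcal K_m$ replaced by

$$\mathcal K_m^0=\operatorname{span}\{S^jf,S^jy_z:0\le j\le m\}.$$

Let $s_1<s_2<\cdots$ be the positive integers that are sums of two squares. Landau [11] proved that $O(X/\sqrt{\ln X})$ of them are at most $X$. Hooley's moment estimate [9], with exponent $3/2$, states that

$$\sum_{s_{n+1}\le X}(s_{n+1}-s_n)^{3/2}=O\big(X(\ln X)^{1/4}\big).\tag{3.1}$$

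The set $\Sigma$ consists of the numbers $\pi^2s_n-k^2$, with some perfect squares $s_n$ omitted. No number $l^2+1$ with $l\ge1$ is omitted, so gaps merge at most in pairs. Both estimates therefore hold for $\Sigma$. Also, its gaps near $X$ are $O(\sqrt X)$.

**Lemma 3.1.** *Let $p\in\{1,2\}$. For large $m$ there are positive $\nu_1>\dots>\nu_m$ in $\Sigma$ such that $j^2\nu_j^p$ is nonincreasing and $\nu_1\le Cm^{1+2/p}\sqrt{\ln m}$.*

**Proof.** Let $\nu_m$ be the least element of $\Sigma$ not below $X_0=m\sqrt{\ln m}$. For $j<m$, let $\nu_j$ be the least element not below $(1+1/j)^{2/p}\nu_{j+1}$. Let $\delta_j$ be the distance from $\nu_j$ to its predecessor in $\Sigma$. For large $m$ we have $\nu_m\le2X_0$ and $\delta_j\le\nu_j/2$. Since $\nu_j-\delta_j<(1+1/j)^{2/p}\nu_{j+1}$,

$$\nu_1\le m^{2/p}\nu_m\exp\Big(2\sum_j\delta_j/\nu_j\Big).$$

By Hölder's inequality and (3.1), the indices with $X\le\nu_j<2X$ contribute at most $C(m\sqrt{\ln X}/X)^{1/3}$ to the sum. Adding these contributions over $X=2^lX_0$, $l\ge0$, gives a bound independent of $m$. □

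**Theorem 3.1.** *On the unit square, for fixed nonresonant $k$ and fixed $0<\varepsilon<1$, as $\gamma\to0$,*

$$m_{CG}(\varepsilon)\asymp\big(\gamma\ln(1/\gamma)\big)^{-1/4},\qquad m_0(\varepsilon)\asymp\big(\gamma\ln(1/\gamma)\big)^{-1/6}.$$

**Proof.** Take $p=2$ for $m_{CG}$ and $p=1$ for $m_0$, and put $t_*=(i\mu)^{-p}$. We show that the count has order $(\mu/\sqrt{\ln\mu})^{p/(p+2)}$.

The CGM minimizes the energy norm of $r(S^2)u^*$ over real polynomials of degree at most $m$ with $r(t_*)=1$. For $p=1$, every polynomial of degree at most $m$ with $r(t_*)=1$ satisfies $w^*-r(S)w^*\in\mathcal K_m^0$, because $(I-i\mu S)w^*=-Sg$.

*Upper bound.* We remove the outlying eigenvalues, as in [1]. For large $\Lambda\ge k^2$, take

$$r(t)=\frac{T_{2n}(\sqrt{\Lambda^pt})}{T_{2n}(\sqrt{\Lambda^pt_*})}\prod_{\nu\in\Sigma,\ \nu\le\Lambda}\frac{1-\nu^pt}{1-\nu^pt_*}.$$

This vanishes at the eigenvalues of $S^p$ outside $[0,\Lambda^{-p}]$. On that interval each factor of the product has modulus at most 1, except for the fixed number with $\nu<0$, which have modulus at most 2.

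We have $|\operatorname{Im}\sqrt{\Lambda^pt_*}|\ge(\Lambda/\mu)^{p/2}/\sqrt2$. By (2.3), the choice $n=\lceil C(\mu/\Lambda)^{p/2}\rceil$ makes $|r|\le\varepsilon$ on the spectrum. By Landau's estimate, the degree is $O(n+\Lambda/\sqrt{\ln\Lambda})$. Now choose $\Lambda=(\mu/\sqrt{\ln\mu})^{p/(p+2)}\sqrt{\ln\mu}$.

*Lower bound.* Take $f=0$. In both cases the error is $r(S^p)$ applied to the exact solution, where $r\in\operatorname{span}\{t^{-1},1,\dots,t^m\}$ and $r(t_*)=1$. For distinct eigenvalues $t_{-1},t_0,\dots,t_m$ of $S^p$, interpolation of $tr(t)$ gives

$$1=\sum_j\ell_jr(t_j),\qquad \ell_j=\frac{t_j}{t_*}\prod_{l\ne j}\frac{t_*-t_l}{t_j-t_l}.$$

Following the idea of [6], choose $y_z$ so that the exact solution has only these eigencomponents, with squared norms $|\ell_j|$ in the relevant norm. By the Cauchy–Schwarz inequality, the relative error is at least $1/\sum|\ell_j|$.

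Put $t_j=\nu_j^{-p}$ for $j\ge1$, with $\nu_j$ from Lemma 3.1, and let $\sigma=(\nu_1/\mu)^p$. Since $t_j/j^2$ is nondecreasing, we have $|t_*|/t_j\le\sigma/j^2$ and

$$\prod_{1\le l\le m,\ l\ne j}\Big|1-\frac{t_j}{t_l}\Big|\ge\prod_{l\ge1,\ l\ne j}\Big|1-\frac{j^2}{l^2}\Big|=\frac12.$$

Let $t_{-1}\to0$ and then $t_0\to0$ through the spectrum. In the limit, $\ell_{-1}=0$, $|\ell_0|\le e^{2\sigma}$, and $|\ell_j|\le2\sigma j^{-2}e^{2\sigma}$ for $j\ge1$. The worst-case error is therefore at least $e^{-6\sigma}$.

Accuracy $\varepsilon$ thus forces $m^{1+2/p}\sqrt{\ln m}\ge c\mu$. Bounded values of $m$ are excluded because the error is nonincreasing in $m$. □

## 4. Algorithms with free boundary values

From now on $\Omega$ is any bounded domain and $k\ge0$ is arbitrary.

### 4.1. Best approximation

The symbol of $N$ changes sign on the circle $|\xi|=k$. We therefore work with

$$A=N+k^2N^2,$$

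whose symbol $|\xi|^2/(|\xi|^2-k^2)^2$ is nonnegative.

**Lemma 4.1.** *For $m\ge2$ and $\psi\in X_m$,*

$$(A\psi,\psi)=\|\nabla N\psi\|^2\le(2d/m)^2\|\psi\|^2.$$

**Proof.** By Lemma 2.1, both expressions on the left equal

$$(2\pi)^{-2}\int\frac{|\xi|^2}{(|\xi|^2-k^2)^2}|\hat\psi(\xi)|^2\,d\xi.$$

For a unit vector $\omega$, put $G(\rho)=\rho\,\hat\psi(\rho\omega)\overline{\hat\psi(\bar\rho\omega)}$. This entire function has exponential type at most $d$ and vanishes to order at least $n=2m$ at $\pm k$. For almost every $\omega$ it belongs to $L^1(\mathbb R)$. Bernstein's inequality in $L^1$ [3, Chapter 11] then gives $\|G^{(n)}\|_1\le d^n\|G\|_1$.

Let $b=n/(ed)$. Taylor's formula with integral remainder yields

$$\int_{|x|<b}\frac{|G(\pm k+x)|}{x^2}\,dx\le\frac{b^{n-2}d^n}{(n-2)(n-1)!}\|G\|_1\le b^{-2}\|G\|_1,$$

because $n/(n-2)\le2$ and $n!\ge e(n/e)^n$. The integral over $|x|\ge b$ is also at most $b^{-2}\|G\|_1$. Moreover,

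$$\frac{\rho^2}{(\rho^2-k^2)^2}\le\frac1{2(\rho-k)^2}+\frac1{2(\rho+k)^2}.$$

On the real line $|G(\rho)|=|\rho||\hat\psi(\rho\omega)|^2$. Integration over $\omega$ gives the assertion, since $2b^{-2}\le4d^2/m^2$. □

**Lemma 4.2.** *Let $R$ be a real polynomial of degree at most $m$ such that $\|R(N)\psi\|\le\|\psi\|$ for all $\psi\in X_m$. Then*

$$E_m\le1/\max\{1,|R(1/(i\mu))|\}.$$

**Proof.** By (2.1), $L(I-i\mu N)w^*=g$, so $(I-i\mu N)w^*\in\mathcal K_1$. The polynomial $R(1/(i\mu))-R(t)$ is divisible by $1-i\mu t$. Hence

$$R(1/(i\mu))w^*-R(N)w^*\in\mathcal K_m.$$

On the other hand,

$$\operatorname{dist}(R(N)w^*,\mathcal P_m)=\sup_{\psi\in X_m,\ \|\psi\|=1}|(w^*,R(N)\psi)|\le\|w^*\|.$$

Since $\mathcal P_m\subset\mathcal K_m$ and $E_m\le1$, the result follows. □

To verify the hypothesis we use compressions. Suppose that $B$ is bounded and self-adjoint, and that its Rayleigh quotient on $X_j$ lies in a compact interval $I$. Suppose also that $\psi,B\psi,\dots,B^n\psi\in X_j$. For a polynomial $Q$ of degree at most $n$, the vector $Q(B)\psi$ is unchanged if $B$ is replaced by its compression to $X_j$. Therefore

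$$\|Q(B)\psi\|\le\max_I|Q|\,\|\psi\|.\tag{4.1}$$

**Theorem 4.1.** *For all $k\ge0$, $\gamma>0$ and $m\ge4$,*

$$E_m\le3\Big(1+\frac m{8d\beta}\Big)^{-m/4}.$$

**Proof.** Let $n=\lfloor m/4\rfloor$ and $j=m-2n\ge m/2$. If $\psi\in X_m$, then $A^l\psi\in X_j$ for $l\le n$. By Lemma 4.1, the Rayleigh quotient of $A$ on $X_j$ lies in $[0,(4d/m)^2]$. By (4.1), Lemma 4.2 applies to

$$R(t)=T_{2n}\Big(\frac m{4d}\sqrt{t+k^2t^2}\Big).$$

At $t=1/(i\mu)$ we have $t+k^2t^2=(i\kappa/\mu)^2$. Since $\mu=2\beta\operatorname{Re}\kappa$, the imaginary part of $i\kappa/\mu$ is $1/(2\beta)$. Now use (2.3) and $2n\ge m/4$. □

### 4.2. Galerkin algorithm

Theorem 4.1 shows that good boundary values exist. The following procedure selects them without knowledge of $w^*$. Assume that $k^2$ is not a Dirichlet eigenvalue, and let $S$ again be the Dirichlet inverse of $-L$. Then (2.2) also holds with $S$ in place of $N$.

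**Algorithm 1.**

*Step 1.* Compute $S^jf$ and $S^jy_z$ for $j\le m+1$.

*Step 2.* Form $\mathcal K_m$ by adding the space $\mathcal P_m$ to the span of those with $j\le m$. The space $\mathcal P_m$ depends neither on the data nor on $\gamma$.

*Step 3.* Find $w_m\in\overline{\mathcal K_m}$ such that $((I-i\mu S)w_m+Sg,v)=0$ for all $v\in\mathcal K_m$.

*Step 4.* Set $y_m=\operatorname{Re}w_m$ and $u_m=\mu\operatorname{Im}w_m$.

**Theorem 4.2.** *For nonresonant $k$ and $m\ge2$, Step 3 has a unique solution, and*

$$\|w^*-w_m\|\le(1+\mu d^2/m)E_m\|w^*\|.$$

**Proof.** Since $\operatorname{Re}((I-i\mu S)v,v)=\|v\|^2$, the Lax–Milgram theorem applies. Let $z$ be the component of $w^*$ orthogonal to $\mathcal K_m$. Then $z\in X_m$, so $Sz=Nz$ by Lemma 2.1. Poincaré's inequality and Lemma 4.1 give

$$\|Sz\|\le(d/\pi)\|\nabla Nz\|\le d^2\|z\|/m.$$

By Galerkin orthogonality,

$$\|w^*-w_m\|^2=\operatorname{Re}\big((I-i\mu S)(w^*-w_m),z\big)\le\|w^*-w_m\|\,(\|z\|+\mu\|Sz\|).$$

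Finally, $\|z\|\le E_m\|w^*\|$. □

Since $\beta\le\gamma^{-1/4}$, Algorithm 1 reaches a fixed accuracy with $m=O(\gamma^{-1/8}\sqrt{\ln(1/\gamma)})$ as $\gamma\to0$, uniformly over nonresonant $k$. This is a statement at the continuous level: we do not analyze the discretization of $\mathcal P_m$.

## 5. Lower error estimates

We choose data that vanish on a disc, and apply a convolution that annihilates every admissible approximation there. Obtaining localized functions of the Laplacian from entire functions of exponential type is a standard device (see [5]).

**Lemma 5.1.** *Let $0<h<a$. Let $M$ be an even entire function, divisible by $(z^2-k^2)^m$, with $|M(z)|\le e^{h|\operatorname{Im}z|}$. Then*

$$E_m\ge(1-h/a)\,e^{-h\beta}|M(\kappa)|.$$

**Proof.** Place the origin so that the disc $B_a$ lies in $\Omega$. Take $h<b<a$ and $\chi\in C_0^\infty(B_a)$ with $0\le\chi\le1$ and $\chi=1$ on $B_b$. Put $w^*=\chi e^{i\kappa x_1}$ and define the real data $f,y_z$ by (2.1). They vanish on $B_b$. By induction, every $v\in\mathcal K_m$ satisfies $L^mv=0$ in $B_b$.

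We have $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$ on $\mathbb C^2$. By the Paley–Wiener–Schwartz theorem, $M(\sqrt{\xi\cdot\xi})$ is the Fourier transform of a distribution $D$ supported in $\overline{B_h}$. The same theorem, applied to $M(z)/(k^2-z^2)^m$, gives $D=L^mD_1$ with $D_1$ supported in $\overline{B_h}$. Consequently

$$D*\big((w^*-v)1_{B_b}\big)=M(\kappa)e^{i\kappa x_1}\quad\text{in }B_{b-h}.$$

Since $|M|\le1$ on $\mathbb R$, Plancherel's theorem gives

$$\|w^*-v\|\ge|M(\kappa)|\,\|e^{-\beta x_1}\|_{L^2(B_{b-h})}.$$

Dilating $B_{b-h}$ onto $B_a$ gives

$$\|w^*\|\le\|e^{-\beta x_1}\|_{L^2(B_a)}\le\frac a{b-h}\,e^{\beta(a-b+h)}\|e^{-\beta x_1}\|_{L^2(B_{b-h})}.$$

Divide these inequalities and let $b\to a$. □

**Lemma 5.2.** *For $m\ge1$ and $s>0$ there is an even or odd entire function $F$, vanishing to order at least $m$ at $0$, such that $|F(z)|\le e^{|\operatorname{Im}z|}$ and*

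$$|F(z)|\ge\tfrac1{20}\,e^s(1+17m/s)^{-m}\qquad\text{whenever }\operatorname{Im}z=s.$$

**Proof.** If $s\le16m$, take $F(z)=\sin^m(z/m)$. The inequality $1-e^{-x}\ge x/(1+x)$ gives

$$|F(z)|\ge\sinh^m(s/m)\ge e^s(2+m/s)^{-m}\ge e^s(1+17m/s)^{-m}.$$

If $s>16m$, put $\tau=3m/s+3/\sqrt s<1$ and $x_j=\cos(j\pi/m)/\cosh\tau$ for $0\le j\le m$. Let $c_j$ be the values at $1$ of the Lagrange basis polynomials for these nodes. Their signs alternate, so $\sum|c_j|=T_m(\cosh\tau)\le e^{m\tau}$. Define

$$F(z)=\tfrac12e^{-m\tau}\Big(\cos z-\sum_jc_j\cos(x_jz)\Big).$$

This satisfies the required upper bound. It has the required zero because $\sum c_jx_j^l=1$ for $0\le l\le m$.

Next, $|x_j|\le1-\tau^2/3$ and $s\tau^2/3=\tau(m+\sqrt s)\ge m\tau+3$. Thus, for $\operatorname{Im}z=s$,

$$|F(z)|\ge\tfrac12e^{-m\tau}(\sinh s-e^{s-3})\ge\tfrac16e^{s-m\tau}.$$

Finally, $m\tau\le5m^2/s+9/8$, $e^{-9/8}/6>1/20$, and $e^{5x}\le1+17x$ for $0\le x\le1/16$. □

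**Theorem 5.1.** *For all $k\ge0$, $\gamma>0$ and $m\ge1$,*

$$E_m\ge\frac1{800}\Big(1+\frac{68m}{a\beta}\Big)^{-2m}.\tag{5.1}$$

*For $0<\varepsilon\le10^{-3}$, with constants depending only on $\varepsilon$, $a$ and $d$,*

$$m(\varepsilon)\asymp1+\sqrt\beta\asymp1+\min\{\gamma^{-1/8},k^{-1/2}\gamma^{-1/4}\}.\tag{5.2}$$

**Proof.** Take $F$ from Lemma 5.2 with $s=a\beta/4$. Lemma 5.1, with $h=a/2$ and

$$M(z)=F\big(a(z-k)/4\big)\,F\big(a(z+k)/4\big),$$

gives (5.1).

Lemma 5.1 with $M=1$ and $h\to0$ shows that $E_0=1$, so $m(\varepsilon)\ge1$. Then (5.1) gives

$$m(\varepsilon)^2\ge\frac{a\beta}{136}\ln\frac1{800\varepsilon}.$$

Conversely, Theorem 4.1 gives $E_m\le3\exp(-c\min\{m,m^2/(d\beta)\})$ for $m\ge4$. These bounds prove the first relation in (5.2). The second follows from $\beta=\mu/(2\operatorname{Re}\kappa)$ and $\operatorname{Re}\kappa\asymp\max\{k,\sqrt\mu\}$. □

## 6. The sharp constant

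We now assume that $\Omega$ lies in a strip of width $2a$. Rectangles and discs have this property.

**Theorem 6.1.** *For such a domain and fixed $k\ge0$, the lower and upper limits as $\gamma\to0$ of*

$$\frac{m(\varepsilon)}{\sqrt{a\beta\ln(1/\varepsilon)}}$$

*both tend to $1$ as $\varepsilon\to0$. In this sense, $m(\varepsilon)\sim2^{-3/4}\gamma^{-1/8}\sqrt{\ln(1/\varepsilon)}$ on the unit square.*

**Proof.** Fix $0<\theta<1$. Let $\gamma\to0$ and $m\to\infty$ with $m^2/(a\beta)\to t\in(0,\infty)$. We show that

$$c\,e^{-t/\theta}\le\liminf E_m\le\limsup E_m\le Ce^{-\theta^2t},\tag{6.1}$$

with $c,C>0$ independent of $t$. Since $E_m$ is nonincreasing in $m$ and $\theta$ is arbitrary, this proves the theorem. Note that $\beta-\sqrt{\mu/2}\to0$.

*Lower bound.* Let $n=2m$ and $U(x)=\sqrt{\pi x/2}\,J_{n+1/2}(x)$. Then $U''+VU=0$ with $V=1-n(n+1)/x^2$. On $(0,\infty)$, the function $U'^2+VU^2$ has derivative $V'U^2\ge0$ and limit $1$. Hence $|U'|\le1$ where $V\ge0$. Where $V<0$, the function $U$ is positive and convex, so $U'$ increases from $0$ and the same bound holds.

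The function $U'$ is even, entire, of exponential type one, and has a zero of order $2m$ at $0$. By the Phragmén–Lindelöf principle, $|U'(z)|\le e^{|\operatorname{Im}z|}$. Since $|\operatorname{Im}\sqrt{z^2-k^2}|\le|\operatorname{Im}z|+k$, Lemma 5.1 applies to

$$M(z)=e^{-hk}\,U'\big(h\sqrt{z^2-k^2}\big),\qquad h=\theta a.$$

The explicit formula for spherical Bessel functions [15, §10.49] is

$$U(z)=\frac12\sum_\pm(\mp i)^{n+1}e^{\pm iz}\sum_{j=0}^n\frac{(n+j)!}{j!\,(n-j)!}\Big(\frac{\pm i}{2z}\Big)^j.$$

Put $\zeta=h\sqrt{i\mu}$, so that $n^2/\zeta$ converges. We have $(n+j)!/(n-j)!\le(n+\frac12)^{2j}$. By dominated convergence, the inner sums at $\zeta$ equal $\exp(\pm in^2/(2\zeta))+o(1)$, and their derivatives are $O(1/|\zeta|)$. Therefore $e^{-h\beta}|U'(\zeta)|\to\frac12e^{-t/\theta}$. This gives the first inequality in (6.1).

*Upper bound.* Choose coordinates with $\Omega\subset\{|x_1|<a\}$. For $\psi\in X_j$, put

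$$\lambda=2j/a,\qquad \eta=\big(1-(\xi\cdot\xi-k^2)/\lambda^2\big)^{1/2}.$$

Fix a real $\xi_2$ with $b^2:=\lambda^2+k^2-\xi_2^2>0$. Then $\lambda\eta=(b^2-\xi_1^2)^{1/2}$ is holomorphic in the $\xi_1$-plane cut along $(-\infty,-b]\cup[b,\infty)$, and its real part is at least $|\operatorname{Im}\xi_1|$. Thus $|\hat\psi\,e^{-2j\eta}|\le\|\psi\|_{L^1}$.

By Lemma 2.1, this function remains holomorphic after multiplication by $((1+\eta)/(1-\eta))^j$. The modulus of that factor tends to $1$ at the cuts and at infinity. The maximum principle gives, for real $\xi$ with $\eta>0$,

$$|\hat\psi(\xi)|\le W(\eta)^j\|\psi\|_{L^1},\qquad W(\eta)=e^{2\eta}\frac{|1-\eta|}{1+\eta}.$$

For large $j$, on the disc $|\xi|^2-k^2\le\theta^2\lambda^2$ we have $\sqrt{1-\theta^2}\le\eta\le1.1$. On this interval $W\le q$ for some $q<1$, and $W\le C|1-\eta^2|$. Hence the disc contributes $O(q^j)\|\psi\|^2$ to

$$(N\psi,\psi)=(2\pi)^{-2}\int\frac{|\hat\psi|^2}{|\xi|^2-k^2}\,d\xi.$$

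Outside the disc, the denominator exceeds $\theta^2\lambda^2$. So the Rayleigh quotient of $N$ on $X_j$ lies in

$$I_j=\big[-Cq^j,\ (a/(2\theta j))^2+Cq^j\big].$$

Fix an integer $K$ with $1-1/K\ge\theta$, and now let $n=\lfloor m/K\rfloor$. For $1\le l<K$, let $R_l$ be $T_n$ transplanted affinely to $I_{ln}$. By Lemma 2.1 and (4.1), $R_l(N)$ maps $X_{(l+1)n}$ into $X_{ln}$ with norm at most one.

Since $\mu=O(m^4)$, we have $\mu q^n\to0$. Using $T_n(2x^2-1)=T_{2n}(x)$, we obtain

$$R_l(1/(i\mu))=T_{2n}(x_l),\qquad x_l\sim\frac{2\theta l\,n}{a\sqrt{i\mu}},\qquad 2n|\operatorname{Im}x_l|\to\frac{2\theta l\,t}{K^2}.$$

Let $R$ be the product of those $R_l$ with $|R_l(1/(i\mu))|\ge1$. Applying the factors in decreasing order of $l$ shows that $R$ satisfies the hypothesis of Lemma 4.2. By (2.3),

$$\limsup E_m\le3^K\exp\big(-\theta t(1-1/K)\big)\le3^Ke^{-\theta^2t}.$$

This completes the proof of (6.1). □

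## 7. Conclusions

We have determined how far the number of solves in the conjugate gradient-boundary element method can be reduced, when only state solves and linear combinations are used.

(1) On every bounded plane domain, a fixed accuracy $\varepsilon\le10^{-3}$ requires in the worst case a number of solves of order $1+(\operatorname{Im}\sqrt{k^2+i\gamma^{-1/2}})^{1/2}$. No choice of step lengths, search directions or boundary densities lowers this order.

(2) On the unit square with fixed nonresonant $k$, the best recombination of the usual solves lowers the exponent of $1/\gamma$ from $1/4$ to $1/6$. Reaching the optimal exponent $1/8$ requires nonzero boundary values in the solves, although the optimal state and control both vanish on the boundary.

(3) For fixed nonresonant $k$, Algorithm 1 attains the optimal order up to a factor $\sqrt{\ln(1/\gamma)}$. The cost and numerical stability of its boundary discretization remain to be studied.
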